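# Almost-Polynomial Inapproximability of Query Processing Strategies and of the Canadian Traveller Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-down query processor answers a query by searching an *inference graph*, whose arcs may be blocked, for a path to a success node. When the graph is a tree and its arcs are blocked independently, a strategy of least expected cost can be found efficiently, and a nearly optimal one can be learned. For general graphs exact optimization is NP-hard, which leaves room for a good approximation. This paper removes that hope. Approximating the least expected cost within any constant factor is NP-hard. Unless the Exponential Time Hypothesis fails, there is a $c>0$ such that no polynomial-time algorithm approximates it within $m^{c/\log\log m}$ on graphs with $m$ arcs. Both bounds hold for acyclic graphs in which every arc costs $1$ and is blocked independently with probability $1/2$.

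If some arcs are never blocked, then under the randomized form of the hypothesis no polynomial-time learner can promise to save even one step over a given strategy, even when a speedup by the factor $m^{c/\log\log m}$ is available. The proofs rest on a product inequality for the cost per unit of success probability. We also derive the same approximation bounds for the stochastic Canadian Traveller Problem on undirected graphs with unit lengths and independent blockages.

## 1 Introduction

A query processor works backward from a query, following rules to subgoals and testing facts, until it completes one derivation. Its *strategy* decides what to try next, and a good strategy has a small *expected cost* over the queries and databases that occur in practice.

Greiner [Gre92] gave two ways of learning such strategies. PIB repeatedly replaces the current strategy by one that is probably better, and can stall at a local optimum. PAO estimates the success probabilities and hands them to an optimizer $\Upsilon$. Efficient optimizers exist for tree shaped inference graphs with independent arcs [SK75, Smi89, GO96]. Once two derivations may share a subgoal, exact optimization is NP-hard [Gre91]. Greiner points to approximate optimizers as a remedy for some classes of graphs. The natural question is whether there is such a remedy for all of them.

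This paper shows that there is not, under standard complexity assumptions. For acyclic graphs with $m$ unit-cost arcs, blocked independently with known probabilities, a polynomial-time algorithm cannot approximate the least expected cost of a top-down strategy within

- any constant factor, unless $\mathrm{P}=\mathrm{NP}$;
- $2^{(\log m)^{1-\epsilon}}$ for any $0<\epsilon<1$, unless NP has quasi-polynomial-time algorithms;
- $m^{c/\log\log m}$ for a certain $c>0$, unless the Exponential Time Hypothesis (ETH) fails.

Trying every reachable arc already achieves the factor $m$. Our hard graphs also come with an obvious strategy, which follows a path that is never blocked. It is hard to tell whether this strategy is exactly optimal or is too slow by the factors above. The result therefore limits PIB as well as PAO.

The same three bounds hold for the stochastic Canadian Traveller Problem [PY91] on undirected graphs. That problem is PSPACE-hard to solve exactly [FSBW13], but the proof uses very small gaps and leaves its approximability open. We know of no earlier proof that it is hard to approximate within every constant.

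Several related search problems have been studied from this point of view. Min-sum set cover has approximation threshold $4$ [FLT04]. Pandora's box problem is solvable under tree constraints and hard to approximate within a small constant under acyclic ones [BFLL20]. Directed Steiner tree has polylogarithmic approximations in quasi-polynomial time [CCC+99] and a polylogarithmic lower bound [HK03]. Identifying *all* ancestors of a node in an uncertain acyclic graph with independent edges admits an efficient optimal policy [OSE26]. Sequential testing of and-or trees is a different problem, as tests there may be run in any order; see [HKLW22].

Our method belongs to the tradition of self-improvement. We substitute a graph into its own arcs and choose the number of rounds as Karger, Motwani and Ramkumar [KMR97] did for longest paths. The starting graph is a covering gadget in the spirit of [FLT04, BFLL20], and the ratio of cost to success probability goes back at least to [SK75]. The new point is that a lower bound on this ratio survives substitution, however a strategy interleaves and abandons its subsearches.

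Section 2 illustrates the idea and fixes the model. Section 3 proves the bounds for inference graphs and for learning. Section 4 treats graphs in which all arcs are alike, and then the Canadian traveller. Section 5 discusses the scope of the results.

## 2 Motivation, Example and Definitions

Suppose a goal can be established in two ways: by a derivation of 10 steps that always works, or by a single retrieval that succeeds half of the time. The cautious strategy uses the derivation and costs $10$. A better one tries the retrieval first and costs $1+10/2=6$.

Now let every step of this rule base first require the solution of its own private copy of the same problem. The two approaches cost $10\cdot 11=110$ and $6\cdot 7=42$. After one more substitution they cost $1110$ and $258$. A modest advantage compounds at every level.

To turn this into a lower bound we need two things. First, it must be hard to tell whether the shortcut is worth trying. Shared subgoals provide this, because two rules that lead to the same retrieval give only one chance of success.

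Second, when the shortcut is not worth trying, no strategy must be able to profit from the nesting. The least expected cost is the wrong quantity for this purpose, since a strategy can start many copies and finish only those that go well. We must allow for searches that give up. In the example, trying the retrieval and then quitting costs $1$ and succeeds with probability $1/2$. Success can thus be bought at a rate of $2$, although the best complete strategy costs $6$. This rate is the quantity we will track.

### 2.1 Definitions

An **inference graph** $G$ is a directed acyclic graph with a root $s$, which has no incoming arcs, and a success node $t\neq s$, which has no outgoing arcs. Each arc $e$ is *open* with a given probability $p(e)>0$ and *blocked* otherwise, independently of the other arcs. A **context** specifies which arcs are open. We write $|G|$ for the number of arcs. An arc with $p(e)=1$ is **sure**, and $G$ is **sure** if it has an $s$–$t$ path of sure arcs.

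A **search** begins with only $s$ *reached*. At each step it either quits or *attempts* a previously unattempted arc whose tail is reached. The attempt costs $1$ and reveals whether the arc is open. If it is, its head becomes reached. The search stops when it reaches $t$. Its choices may depend on all earlier outcomes and on private random bits. For a search $\Theta$, let $C[\Theta]$ be its expected cost and $P[\Theta]$ its probability of reaching $t$.

A **strategy** is a search that reaches $t$ whenever the context contains an open $s$–$t$ path. We define

$$
\mathrm{opt}(G)=\min_{\text{strategies }\Theta} C[\Theta],
\qquad
\pi(G)=\inf_{\substack{\text{searches }\Theta\\ P[\Theta]>0}}\frac{C[\Theta]}{P[\Theta]},
$$

and call $\pi(G)$ the **price** of $G$. Every search satisfies $C[\Theta]\ge\pi(G)P[\Theta]$. In particular, $\mathrm{opt}(G)\ge\pi(G)$ when $G$ is sure. Logarithms are to base 2.

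**Note 1.** This is the disjunctive model of [Gre92], including the blockable internal arcs of its Section 4.1. A sure arc from $u$ to $v$ is a rule `u :- v.` Any other arc can be read as a rule `u :- f, v.`, where the fact `f` is retrieved before the subgoal `v` is pursued.

**Note 2.** Strategies in [Gre92] are written as sequences of arcs. When subgoals are shared, one must say which entries are skipped. Call an arc *redundant* if every path from its head to $t$ contains a reached node, the head included. A **list strategy** is a strategy given by a fixed ordering of the arcs. It scans the ordering once, attempting each arc whose tail is reached and which is not redundant. In Section 3 the upper bounds use list strategies and the lower bounds hold for all searches. The results of that section thus apply to list strategies, to adaptive strategies, and to every class in between.

## 3 The Lower Bound for Inference Graphs

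Our main construction is the following.

**Theorem 1 (Gap for Inference Graphs).** *There are constants $\eta>0$ and $K\ge1$ and an algorithm with the following property. Given a 3CNF formula $\varphi$ of length $n\ge2$ and an integer $r\ge1$, it builds in time $n^{Kr}$ an inference graph $G_r$ with $50\le|G_r|\le n^{Kr}$ and all probabilities in $\{1/2,1\}$, together with an $s$–$t$ path of $L$ sure arcs, such that:*

1. *if $\varphi$ is satisfiable, some list strategy has expected cost at most $U=2^{1-\eta r}L$;*
2. *if $\varphi$ is unsatisfiable, $\pi(G_r)\ge L$, so following the given path is optimal.*

Subsection 3.1 builds a single module with a constant gap. Subsection 3.2 nests this module and proves the theorem. Subsection 3.3 draws the consequences.

### 3.1 A Single Module

We start from the hardness of three-dimensional matching with perfect completeness, a consequence of the PCP theorem.

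**Fact 1 (Petrank [Pet94]).** *There are an integer $g\ge1$ and a polynomial-time map from 3CNF formulas $\varphi$ to families $T$ of three-element subsets of a $3k$-element set with the following property, where $\gamma=1/g$. If $\varphi$ is satisfiable, $T$ contains $k$ pairwise disjoint triples. Otherwise it contains at most $(1-\gamma)k$ pairwise disjoint triples.*

Let $b$ be the least integer with $3k2^{-b}\le\gamma/28$, and put

$$
\theta=2^{-b},\qquad \mu=3k\theta,\qquad \ell=54g,\qquad
Z=\frac{2\ell}{3\theta}\Bigl(1+\frac\gamma6\Bigr)=(36g+6)2^b .
$$

Then $\gamma/56<\mu\le\gamma/28$, and $Z$ is an integer with $50\le Z=O(k)$.

The module $B$ has nodes $s$, $t$ and $h$, one node for each triple and one for each element. They are joined as follows, with new interior nodes for every path.

- A *backup* path of $Z$ sure arcs leads from $s$ to $t$.
- A *toll* path of $\ell k$ sure arcs leads from $s$ to $h$.
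- A path of $\ell$ sure arcs leads from $h$ to each triple.
- A sure arc leads from each triple to each of its three elements.
- A *coin* path of $b$ arcs, each open with probability $1/2$, leads from each element to $t$.

The graph is acyclic and has polynomial size. Each coin path is entirely open with probability $\theta$.

**Lemma 1 (Gap of One Module).** *Let $\eta=\gamma^2/1568$. If $\varphi$ is satisfiable, $B$ has a list strategy of expected cost at most $(1-\eta)Z$. Otherwise $\pi(B)\ge Z$.*

**Proof.** Suppose $\varphi$ is satisfiable, and fix $k$ disjoint triples. List the toll path first. Then, for each chosen triple, list the path to it, its three outgoing arcs and the three coin paths below it. The backup path comes next, and all other arcs last.

A coin path takes at most $2$ attempts on average. The expected cost before the backup path is therefore at most

$$
2\ell k+9k
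= Z\mu\,\frac{1+\gamma/12}{1+\gamma/6}
\le Z\mu\Bigl(1-\frac{\gamma}{14}\Bigr).
$$

Here we used $Z\mu=2\ell k(1+\gamma/6)$ and $9/(2\ell)=\gamma/12$. The backup path is needed with probability

$$
(1-\theta)^{3k}\le e^{-\mu}\le 1-\mu+\mu^2 .
$$

The total expected cost is thus at most

$$
Z\Bigl(1-\frac{\mu\gamma}{14}+\mu^2\Bigr)
\le Z\Bigl(1-\frac{\mu\gamma}{28}\Bigr)\le(1-\eta)Z .
$$

Now suppose $\varphi$ is unsatisfiable, and take any search. Let $J$ and $N$ be the numbers of triples and elements that it reaches. Let $W$ be its number of attempts outside the backup path.

Consider the reached triples in any order. Those that contribute three new elements are pairwise disjoint, and each of the others contributes at most two. Hence

$$
N\le 2J+(1-\gamma)k,\qquad N\le 3J,\qquad N\le 3k .
$$

Averaging these inequalities with weights $\frac12$, $\frac16-\frac\gamma{12}$ and $\frac13+\frac\gamma{12}$ gives

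$$
N\le\frac32\Bigl(1-\frac\gamma6\Bigr)(k+J).
$$

If $N>0$, the search has attempted the whole toll path and $J$ triple paths, so $W\ge\ell(k+J)$. In every run, therefore,

$$
N\le\frac{3}{2\ell}\Bigl(1-\frac\gamma6\Bigr)W. \tag{1}
$$

No arc of an element's coin path can be attempted before that element is reached. So the event that the element is reached is independent of its coin path. The probability $P_1$ of reaching $t$ through a coin path is consequently at most $\theta E[N]$. By Equation 1,

$$
ZP_1\le\Bigl(1+\frac\gamma6\Bigr)\Bigl(1-\frac\gamma6\Bigr)E[W]\le E[W].
$$

If $P_2$ is the probability of reaching $t$ through the backup path, the expected number of attempts on that path is at least $ZP_2$. The search therefore costs at least $Z(P_1+P_2)$. □

### 3.2 Nested Modules

**Definition 1 (Substitution).** *Given inference graphs $G$ and $H$, form $G\circ H$ by replacing each arc $e=(u,v)$ of $G$ with a fresh copy $H_e$ of $H$ followed by an arc $e'$. The root of $H_e$ is identified with $u$, and its success node is a new node $x_e$. The arc $e'$ leads from $x_e$ to $v$ and has probability $p(e)$. The root and success node of $G\circ H$ are those of $G$.*

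Note that $|G\circ H|=|G|(|H|+1)$, and that $G\circ H$ is sure if $G$ and $H$ are.

**Lemma 2 (Prices Multiply).** *For all sure inference graphs $G$ and $H$,*

$$
\pi(G\circ H)\ \ge\ \pi(G)\bigl(\pi(H)+1\bigr).
$$

**Proof.** Let $\Theta$ be any search of $G\circ H$. For each arc $e$ of $G$, let $X_e$ be the number of attempts that $\Theta$ makes in $H_e$. Let $Y_e$ be $1$ if it attempts $e'$ and $0$ otherwise. Then

$$
C[\Theta]=\sum_e\bigl(E[X_e]+E[Y_e]\bigr).
$$

We view $\Theta$ in two ways.

First fix $e$. Regard the states of all arcs outside $H_e$, together with the random bits of $\Theta$, as private random bits. They are independent of $H_e$. A node of $H_e$ other than its root can be reached only through an arc of $H_e$. Hence the attempts of $\Theta$ in $H_e$, up to the moment when $x_e$ is reached, form a search of $H$. This search costs at most $X_e$, and it succeeds whenever $Y_e=1$. By the definition of price,

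$$
E[X_e]\ \ge\ \pi(H)\,E[Y_e]. \tag{2}
$$

Next regard the states of the arcs in all the copies $H_e$ as private random bits. Define a search of $G$ that attempts $e$ exactly when $\Theta$ attempts $e'$. A node of $G$ other than $s$ is entered in $G\circ H$ only by arcs of the form $e'$. By induction, the two searches have therefore always reached the same nodes of $G$. When $\Theta$ attempts $e'$, it has reached $x_e$ and hence the tail of $e$, so the attempt of $e$ is legal. The new search costs $\sum_eY_e$ and succeeds exactly when $\Theta$ does. Thus

$$
\sum_eE[Y_e]\ \ge\ \pi(G)\,P[\Theta]. \tag{3}
$$

Equations 2 and 3 give $C[\Theta]\ge(\pi(H)+1)\,\pi(G)\,P[\Theta]$. □

The proof makes no assumption on the order in which $\Theta$ visits the copies. For the upper bound, it suffices to solve them one at a time.

**Lemma 3 (List Strategies Compose).** *If the sure graphs $G$ and $H$ have list strategies $\Theta_G$ and $\Theta_H$, then $G\circ H$ has a list strategy of expected cost $C[\Theta_G]\,(C[\Theta_H]+1)$.*

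**Proof.** Replace each entry $e$ of the list $\Theta_G$ by a block consisting of the list $\Theta_H$, applied to $H_e$, followed by $e'$. Give $e$ the state of $e'$. We show by induction over the blocks that the new list reaches the same nodes of $G$ as $\Theta_G$. Consider the block of $e=(u,v)$.

Suppose $\Theta_G$ skips $e$. If $u$ is unreached, no arc of the block has a reached tail. If $e$ is redundant, so is every arc of the block: a path from its head to $t$ visits all the nodes of some $v$–$t$ path of $G$, and one of these is reached. In both cases the whole block is skipped.

Suppose instead that $\Theta_G$ attempts $e$. Then $G$ has a $v$–$t$ path of unreached nodes. The copies along this path have unreached roots and so are untouched. Hence $G\circ H$ also has a $v$–$t$ path of unreached nodes. An arc of $H_e$ is then redundant in $G\circ H$ exactly when it is redundant in $H_e$. The block therefore executes $\Theta_H$, which reaches $x_e$ because $H$ is sure, and then attempts $e'$.

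This completes the induction. Whether $\Theta_G$ attempts $e$ is independent of the states of the arcs in $H_e$. Each of its attempts thus contributes $C[\Theta_H]+1$ to the expected cost. □

**Proof of Theorem 1.** Put $G_1=B$ and $G_{r+1}=B\circ G_r$. Then

$$
|G_r|=\sum_{i=1}^r|B|^i\le2|B|^r,
$$

which gives the bounds on size and time. Substituting backup paths into backup paths gives a sure $s$–$t$ path of length $L=\sum_{i=1}^rZ^i\ge Z^r$.

If $\varphi$ is unsatisfiable, Lemmas 1 and 2 give $\pi(G_r)\ge\sum_{i=1}^rZ^i=L$ by induction on $r$.

If $\varphi$ is satisfiable, Lemmas 1 and 3 give a list strategy of expected cost at most

$$
\sum_{i=1}^r\bigl((1-\eta)Z\bigr)^i\le2(1-\eta)^rZ^r\le2^{1-\eta r}L,
$$

where we used $(1-\eta)Z\ge2$. □

### 3.3 Consequences for Optimizers and Learners

We will use the same calculation for three problems, so we name the property it needs.

**Definition 2 (Widening Gap).** *A minimization problem has a* widening gap *if there are constants $\eta>0$ and $K\ge1$ and an algorithm as follows. Given a 3CNF formula of length $n\ge2$ and an integer $r\ge1$, it produces in time $n^{Kr}$ an instance of size at most $n^{Kr}$ and a number $\Lambda\ge1$. The optimum is at most $K2^{-\eta r}\Lambda$ if the formula is satisfiable, and at least $\Lambda$ otherwise.*

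By Theorem 1, computing $\mathrm{opt}(G)$ for sure graphs with probabilities in $\{1/2,1\}$ has a widening gap, with $\Lambda=L$. The same is true of computing the least cost of a list strategy.

**Theorem 2 (Inapproximability).** *Consider a problem with a widening gap. Suppose a polynomial-time algorithm returns, on instances of size $m$, a number between the optimum and $\alpha(m)$ times the optimum.*

- (a) *If $\alpha$ is constant, then $\mathrm{P}=\mathrm{NP}$.*
- (b) *If $\alpha(m)=2^{(\log m)^{1-\epsilon}}$ for some $0<\epsilon<1$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*
- (c) *There is a $c>0$, depending only on the problem, such that if $\alpha(m)=m^{c/\log\log m}$, then 3SAT on formulas of length $n$ is decidable in time $2^{O(\sqrt n\log n)}$. This contradicts ETH* [IPZ01].

**Proof.** Each of these functions $\alpha$ is nondecreasing for $m\ge16$, and smaller instances can be solved exactly. Suppose we can choose $r$ so that, for all large $n$,

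$$
2\,\alpha(n^{Kr})\,K2^{-\eta r}<1. \tag{4}
$$

Then the returned number is less than $\Lambda$ exactly when the formula is satisfiable. This decides 3SAT in time $n^{O(r)}$. (The factor $2$ is for later use.)

For (a), a large constant $r$ satisfies Equation 4.

For (b), take $r=\lceil(\log n)^{1/\epsilon}\rceil$. Since $r^\epsilon\ge\log n$, we have $\log\alpha(n^{Kr})=(Kr\log n)^{1-\epsilon}=o(r)$.

For (c), take $r=\lceil\sqrt n\rceil$ and $c=\eta/(4K)$. Then $\log(Kr\log n)\ge\frac12\log n$, so

$$
\log\alpha(n^{Kr})=\frac{c\,Kr\log n}{\log(Kr\log n)}\le2cKr=\frac{\eta r}{2}.
$$

Equation 4 holds for large $n$ in both cases. □

Theorem 2 concerns the optimal *value*. A learner could conceivably produce a good strategy without knowing its value, and need not express that strategy as a list. The next result covers this possibility.

A **polynomial-time learner** receives a sure graph $G$, its probabilities, and a strategy $\Theta_0$ that follows a sure $s$–$t$ path. It may draw sample contexts and use random bits. It outputs an arbitrary program for searching $G$. Both the learning phase and each run of the program must take time polynomial in $|G|$.

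**Theorem 3 (Hardness of Saving One Step).** *Let $\alpha$ be one of the three functions in Theorem 2. Suppose a polynomial-time learner has the following guarantee on sure graphs with probabilities in $\{1/2,1\}$: whenever*

$$
\mathrm{opt}(G)\le \frac{C[\Theta_0]}{2\alpha(|G|)},
$$

*it outputs with probability at least $2/3$ a strategy of expected cost at most $C[\Theta_0]-1$. Then the corresponding conclusion of Theorem 2 holds for bounded-error randomized algorithms. In particular, constant $\alpha$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Choose $r$ as in Theorem 2, let $m=|G_r|$, and let $\Theta_0$ follow the given path of length $L$. Run the learner, generating its sample contexts ourselves. If a run of its program makes an illegal move, quits early or exceeds its time bound, finish that run along the sure path. We always obtain a strategy in this way, and each of its runs costs at most $m$.

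If $\varphi$ is unsatisfiable, this strategy has expected cost at least $L$. If $\varphi$ is satisfiable, Equation 4 activates the learner's guarantee, so with probability at least $2/3$ the expected cost is at most $L-1$.

Run the strategy on $8m^2$ fresh contexts, and accept if its average cost is below $L-1/2$. By Hoeffding's inequality, each one-sided deviation of $1/2$ has probability at most $e^{-4}$. We accept a satisfiable formula with probability greater than $0.6$, and an unsatisfiable one with probability less than $0.02$. □

A learner that always aims for cost at most $\alpha(|G|)\,\mathrm{opt}(G)$, and achieves it with probability $2/3$, has the guarantee in Theorem 3. So such learners are excluded as well.

## 4 Other Searches in Random Graphs

Throughout this section, $G=G_r$ is the graph of Theorem 1, $m=|G|\ge50$, and $L\le m$ and $U$ are as in that theorem. When $\varphi$ is satisfiable, $\Theta$ denotes a list strategy with $1\le C[\Theta]\le U$.

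### 4.1 Graphs Whose Arcs Are All Alike

The hardness does not depend on having sure arcs.

**Theorem 4 (Fair Coins).** *Computing $\mathrm{opt}$ has a widening gap on acyclic inference graphs in which every arc is open with probability $1/2$.*

**Proof.** Replace each sure arc of $G$ by a *bundle* of $m$ parallel paths of two arcs, and give every arc probability $1/2$. The resulting graph $G'$ has at most $2m^2$ arcs. The probability that some bundle has no open path is at most $m(3/4)^m$, which is at most $1/(2m^2)$ for $m\ge50$.

Suppose $\varphi$ is satisfiable. Follow $\Theta$, crossing each bundle by trying its paths in turn. This takes at most $4$ paths, and hence at most $8$ attempts, on average. If a bundle has no open path, finish by exhaustive search. This gives $\mathrm{opt}(G')\le8U+1\le9U$.

Suppose $\varphi$ is unsatisfiable. Any strategy for $G'$ induces a search of $G$ that treats the states of the bundles as private random bits. The induced search attempts a sure arc when the strategy first attempts an arc of the corresponding bundle, and it copies all other attempts. It reaches every node of $G$ that the strategy reaches, at no greater cost. Since $G'$ has an open $s$–$t$ path with probability at least $1/2$, we get $\mathrm{opt}(G')\ge\pi(G)/2\ge L/2$.

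Take $\Lambda=L/2$. □

### 4.2 The Canadian Traveller

In the stochastic **Canadian Traveller Problem** (CTP), each edge of an undirected graph has a length and is open independently with a known probability. A traveller starts at $s$ and must walk to $t$ along open edges. On visiting a node, the traveller sees the states of all its edges. These states never change, and every traversal of an edge is paid for. The objective is to minimize the expected distance walked.

This model differs from ours in three ways: edges have no direction, looking is free, and backtracking is costly. One gadget handles all three.

**Theorem 5 (Canadian Traveller).** *CTP has a widening gap on undirected graphs in which all edges have length $1$ and some $s$–$t$ path is always open. The three bounds of Theorem 2 therefore apply to it, with size measured by the number of edges.*

**Proof.** Keep the nodes of $G$. For each arc $e=(u,v)$, add a node $x_e$ and an *exit edge* $\{x_e,v\}$ that is open with probability $p(e)$. Join $u$ to $x_e$ by $m^4$ parallel *lanes*, each with its own two interior nodes $y$ and $z$:

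$$
u\ \overset{1/m^2}{\text{———}}\ y\ \overset{1}{\text{———}}\ z\ \overset{1/m}{\text{———}}\ x_e .
$$

The labels are the probabilities that the edges are open. Finally, add a *highway* of $mL$ sure edges from $s$ to $t$. The graph has at most $5m^5$ edges.

*Satisfiable case.* The traveller imitates $\Theta$. To attempt $e=(u,v)$, the traveller first walks to $u$ along previously used edges. At most one complete lane and one exit edge are needed for each arc of $G$, so this walk has length at most $4m$.

The traveller then tries, in turn, the lanes whose first edge is open. A try consists of walking to $z$ and returning to $u$ if the last edge is blocked. Otherwise the traveller continues to $x_e$, and on to $v$ if the exit edge is open. Each try costs at most $4$ and reaches $x_e$ with probability $1/m$. An attempt therefore costs at most $8m$ on average.

If some arc turns out to have no open lane, the traveller returns to $s$ and takes the highway. This has probability at most $m(1-m^{-3})^{m^4}\le me^{-m}$. The expected distance is at most

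$$
8mU+me^{-m}(4m+m^2)\le9mU .
$$

*Unsatisfiable case.* Take any traveller with finite expected distance $D$. We divide the ways of arriving at $t$ into three.

First, the traveller may arrive by the highway. This requires at least $mL$ steps, so it has probability at most $D/(mL)$.

Second, there may be a *breach*: the traveller visits a lane node $y$ for the first time while its neighbor $u$ is still unvisited, and finds $\{u,y\}$ open. This edge has not been seen before, so any one step produces a breach with conditional probability at most $1/m^2$. A breach thus has probability at most $D/m^2\le D/(mL)$.

Third, the traveller may arrive with neither event occurring. To bound this probability, we construct a search of $G$ that simulates the traveller. It attempts $e=(u,v)$ when the traveller first enters $x_e$, provided that $v$ is still unvisited. The result of the attempt becomes the state of the exit edge, which has not yet been seen. If $v$ is visited before $x_e$, the state of the exit edge is drawn from private random bits instead. All lane edges are also drawn privately. The simulated traveller then sees exactly the correct distribution. The search quits at the first breach or when the traveller enters $t$.

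Until then, each node $v\ne s$ of $G$ that the traveller visits is first entered over an exit edge. The corresponding arc has already been attempted and found open, so the search has reached $v$. Moreover, entering $x_e$ while $v$ is unvisited requires an earlier visit to $u$. All attempts are therefore legal, and the search reaches $t$ whenever the traveller arrives in the third way.

Each attempt of $e$ is preceded by a step on which the traveller first visits some lane node $z$ of $e$, while $x_e$ is unvisited, and finds $\{z,x_e\}$ open. Any one step has this outcome with conditional probability at most $1/m$. The expected cost of the search is thus at most $D/m$. Since $\pi(G)\ge L$, the search succeeds with probability at most $D/(mL)$.

The three probabilities sum to at least $1$, so $D\ge mL/3$. Take $\Lambda=mL/3$. In the satisfiable case the optimum is at most $9mU=54\cdot2^{-\eta r}\Lambda$. □

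Theorems 4 and 5 also limit algorithms that act well without reporting a value. Suppose a strategy or traveller runs in polynomial time $\tau$ and has expected cost at most $\alpha$ times the optimum. By Equation 4, its expected cost is at most $\Lambda/2$ in the satisfiable case, and it is at least $\Lambda$ otherwise. Each run costs at most $\tau$, so $O(\tau^2)$ simulations distinguish the cases. The conclusions of Theorem 2 follow for bounded-error randomized algorithms.

## 5 Conclusions

### 5.1 General comments about the lower bounds

The hard instances avoid the usual sources of difficulty in [Gre92]. They have no recursion, no conjunctive rules and no dependence between arcs, and their probabilities are known. They combine just two features: subgoals shared among rules, and arcs that can be blocked in the interior of the graph.

The results have three limits.

1. They are worst-case statements, conditional on the complexity assumptions in Theorem 2 or, for learners, on the randomized forms of those assumptions.
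2. They concern top-down search. Our proofs do not cover a processor that may test a fact before reaching the subgoal that uses it.
3. They do not determine the approximation threshold. We have not proved hardness within a fixed power $m^\delta$, and we give no algorithm that improves on the trivial factor $m$.

### 5.2 Implications for PIB and PAO

PAO promises a strategy within an additive $\epsilon$ of the optimum. Hardness of exact optimization does not exclude meeting this promise in time polynomial in $|G|$ and $1/\epsilon$. Theorem 3 does. Since $\mathrm{opt}(G)\ge1$ on sure graphs, the choice $\epsilon=1$ would already give a factor-$2$ approximation. Hence no polynomial-time version of PAO works for all acyclic inference graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

PIB asks for less, namely improvement over the current strategy. One might hope that a richer set of transformations would always find some improvement when the current strategy is very bad. Under randomized ETH, Theorem 3 shows that no polynomial-time method can guarantee to save one step on average, even when the current strategy is too slow by a factor $m^{\Omega(1/\log\log m)}$. Additional sample queries do not help, because the learner in that theorem already knows the distribution.

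### 5.3 Contributions

This paper establishes almost-polynomial inapproximability, under ETH, for the optimization problem on which the learning of top-down strategies depends. The bound holds for acyclic graphs with unit costs and independent fair coins, and it carries over to the undirected stochastic Canadian Traveller Problem. The main tool is Lemma 2, which shows that the price of success multiplies under substitution, whatever the order of search. It may be useful for other adaptive problems in which a subtask must be completed before its result can be used.
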